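\documentclass[]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\DeclareMathOperator{\minpoly}{minpoly}
\DeclareMathOperator{\num}{num}
\DeclareMathOperator{\lcm}{lcm}
\newcommand{\F}{{\mathbb F}}
\newcommand{\K}{{\mathbb K}}
\newcommand{\Kr}{{\mathcal K}}
\newcommand{\sO}{\tilde O}

\title{Wiedemann's algorithm with exponentially small error probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blackbox methods obtain the minimal polynomial of an $n\times n$ matrix over $\F_q$ from a random projection of its sequence of powers. At block size $b$ the projection can lose a factor, unnoticed, with probability $q^{-b}$.
Here it is shown that error probability $q^{-n}$ costs only polylogarithmically more than one scalar projection: $\sO(n)$ memory and, in expectation, $\sO(n)$ products of the matrix or its transpose with a vector and $\sO(n^2)$ other field operations.
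This holds for every matrix over every finite field, and also for the rank.
The method writes a polynomial in the matrix as a sum of $O(n\log n)$ cheaply generated outer products, so that $n$ independent projections can be evaluated together.
More generally, for $n\le e\le n^2$, error $q^{-e}$ is attained with memory $S$ and $T$ expected products, where $ST=\sO(ne)$.
For the minimal polynomial, this relation between $S$, $T\ge n$ and the error exponent is optimal up to logarithmic factors among algebraic programs that run unchanged over all extension fields.
\end{abstract}

\section{Introduction}

Let $A\in\F_q^{n\times n}$ be given as a blackbox and let $\bar A=(I,A,A^2,\ldots)$.
The algorithm of \citet{Wie86} draws vectors $u,v$ and returns the minimal generating polynomial of the scalar sequence $u^T\bar Av$.
It makes about $2n$ matrix-vector products and stores $O(n)$ field elements.
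The result always divides $\minpoly(A)$, but if its degree is less than $n$ the algorithm cannot tell whether a factor is missing.
Rank computations built on it \citep{KS91} have the same defect.

\citet{HJS16} determined the probability of this error exactly, for uniformly random projections $U\bar AV$ to $b\times b$ blocks as used by \citet{Cop94}.
Their formulas show that a small block size makes an error unlikely.
They also show the limits of blocking.
One simple eigenvalue in $\F_q$ makes the error probability at least $q^{-b}$, and at least $q^{-bk}$ after $k$ independent runs.
The memory grows like $bn$ and the number of products like $kn$.
Thus $T$ products and memory $S$ give an error exponent of order $ST/n^2$, and error $q^{-n}$ requires $ST$ to be of order $n^3$.

In characteristic zero, given a conjugation, the rank can be certified by a trace computation \citep{SSV04}.
Over finite fields, removing the error from the Monte Carlo blackbox algorithms is listed as a key open problem by \citet{DP12}.
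Interactive certificates \citep{DKTV16} make the result cheap for a second party to check, but the prover still computes a random projection, with the same risk.
In this paper we ask how small the error probability can be made with given resources, when we are not confined to blocking and repetition.

The exponent can be made larger by a factor of $n$, up to logarithms.
Our main result, theorem \ref{thm:main}, computes the minimal polynomial of any matrix with error probability at most $q^{-n}$.
It uses $\sO(n)$ memory, an expected $O(n\log^4n)$ products, and an expected $\sO(n^2)$ other operations.
With more resources the exponent grows as $ST/n$, again up to logarithms.
The algorithm uses products by $A^T$ as well as by $A$, works in an extension field of degree $O(\log n)$, and restarts when it detects a failure.
Theorem \ref{thm:lower} shows that, for $T\ge n$, the exponent is $O(ST/n)$ until $ST$ reaches order $n^3$.
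That theorem concerns algebraic programs valid over all extensions of $\F_q$. It does not cover algorithms that exploit one fixed finite field.

The key observation is that $n$ independent projections cost little more than one, provided their vectors are columns of Vandermonde matrices.
For a matrix with a single invariant factor, such sharing follows from the blackbox Frobenius decomposition of \citet{Ebe00} and the data structure of \citet{KS23}.
In that case, however, the minimal polynomial has degree $n$ and needs no test.
To treat arbitrary elementary divisors we use a chain of $O(\log n)$ additive perturbations of $A$ whose ranks roughly double.
Such perturbations shift the invariant factors, an idea due in this setting to \citet{Vil00}.
As the rank doubles, the degree that remains to be handled is halved, so every link of the chain has the same cost.
The chain is itself the result of a Monte Carlo computation, but each link can be tested by means of the later ones.

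Section \ref{sec:defs} contains the definitions.
Section \ref{sec:exp} culminates in theorem \ref{thm:exp}, which expands a polynomial in $A$ into outer products.
Section \ref{sec:main} proves the main theorem.
Its corollaries treat the rank, the simultaneous computation of $n$ Wiedemann sequences, and a nonuniform Las Vegas algorithm for sparse matrices.
Section \ref{sec:lower} gives the lower bound and a comparison with previous methods, and section \ref{sec:concl} concludes.

\section{Definitions and divided differences}\label{sec:defs}

Throughout, $n\ge2$.
A {\em product} is one evaluation of $y\mapsto Ay$ or $y\mapsto A^Ty$.
All other field operations are counted separately.
{\em Memory} is the number of field elements and counters stored, and $\sO(t)$ means $t(\log t)^{O(1)}$.
Let
\[ \nu(\alpha)=(1,\alpha,\ldots,\alpha^{n-1})^T. \]
Multiplication, division and extended gcd of polynomials of degree $O(n)$ take $\sO(n)$ operations and memory.
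So does finding the minimal polynomial of a scalar sequence from $2n$ terms, when its degree is at most $n$.
For $N\ge n$ points, the maps $y\mapsto(\nu(\alpha_j)^Ty)_{j\le N}$ and $c\mapsto\sum_{j\le N}c_j\nu(\alpha_j)$ take $\sO(N)$ operations and memory \citep{GG13,BLS03}.

The invariant factors of an $n\times n$ matrix $M$ are written $s_1(M),s_2(M),\ldots$, with $s_1=\minpoly(M)$ and $s_{i+1}\mid s_i$. The list is padded with ones.
Note that $\deg s_j\le n/j$.
Let $d_j(M)=\sum_{i\le j}\deg s_i(M)$, and let $\Kr(M;w_1,\ldots,w_j)$ be the least $M$-invariant subspace containing the $w_i$.
We use two standard facts.
First, $d_j(M)$ is the largest dimension of such a subspace with $j$ generators.
Second, if $\minpoly(\bar Mv)=s_1(M)$, then $\Kr(M;v)$ has an invariant complement, and on any such complement $M$ has invariant factors $s_2,s_3,\ldots$.

\begin{lem}\label{lem:test}
Let $\alpha,\beta$ be independent and uniform in $\F_Q$.
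\begin{enumerate}
\item If $X\in\F_Q^{n\times n}$ is nonzero, then $\nu(\alpha)^TX\nu(\beta)=0$ with probability at most $2n/Q$.
\item Let $E$ be a projector commuting with $M\in\F_Q^{n\times n}$, and let $\mu$ be the minimal polynomial of $M$ on the image of $E$. Then $\minpoly(\nu(\alpha)^T\bar ME\nu(\beta))$ divides $\mu$, and it differs from $\mu$ with probability at most $2n^2/Q$.
\end{enumerate}
\end{lem}
\begin{proof}
The expression in part 1 is a nonzero polynomial in $\alpha,\beta$ of degree less than $2n$.
In part 2, $\mu$ annihilates the sequence.
If a proper divisor does so, then $\nu(\alpha)^T(\mu/\pi)(M)E\nu(\beta)=0$ for one of the at most $n$ irreducible factors $\pi$ of $\mu$.
The matrices $(\mu/\pi)(M)E$ are nonzero, so part 1 applies.
\end{proof}

For a polynomial $g=\sum g_ix^i$, a scalar sequence $c$, and $n\times n$ matrices $M,X,M'$, define the {\em numerator} and the {\em divided difference} by
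\[
\num_g(c)=\sum_{i,l\ge0}g_{i+l+1}\,c_l\,x^i,\qquad
\Delta_g(M,X,M')=\sum_{i,l\ge0}g_{i+l+1}\,M^iXM'^{\,l}.
\]
The numerator is the polynomial part of $g(x)\sum_lc_lx^{-l-1}$, and $g$ annihilates $c$ exactly when this series is a polynomial.
Hence $g$ and $\num_g(c)$ are coprime when $g=\minpoly(c)$.
For vectors $a,b,w$ we have
\begin{align}
\Delta_g(M,M-M',M')&=g(M)-g(M'),\label{eq:diff}\\
M\Delta_g(M,X,M)-\Delta_g(M,X,M)M&=g(M)X-Xg(M),\label{eq:comm}\\
\Delta_g(M,ab^T,M')\,w&=\varphi(M)a,\quad\text{where }\varphi=\num_g(b^T\bar{M'}w).\label{eq:act}
\end{align}
The first two are telescoping sums, and the third is immediate from the definitions.

To {\em stream} a sum of outer products $\sum y_iz_i^T$ is to produce the pairs $(y_i,z_i)$ one at a time, without keeping them.

\begin{lem}\label{lem:stream}
Let $\deg g\le d\le n$.
Then $\Delta_g(M,ab^T,M')$ is a sum of $d$ outer products.
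It can be streamed with $O(d\log n)$ multiplications of a vector by $M$ or $M'^T$, $O(dn\log n)$ other operations, and $O(n\log n)$ memory.
\end{lem}
\begin{proof}
The terms are $y_i=M^ia$ and $z_i=\sum_lg_{i+l+1}(M'^T)^lb$, for $0\le i<d$.
We produce them in decreasing order of $i$.
On one side, $z_{d-1}=g_db$ and $z_{i-1}=M'^Tz_i+g_ib$.
On the other side we use checkpointing \citep{Gri92}.
Compute $y_{\lfloor d/2\rfloor}$ from $y_0$, list the upper half of the $y_i$ recursively from it, and then list the lower half recursively from $y_0$.
There are $O(\log n)$ levels of recursion. Each stores one vector at a time and makes at most $d$ multiplications in total.
\end{proof}

\section{Expansion into Outer Products}\label{sec:exp}

In this section all matrices are over a field $\F_Q$.
The goal is to stream $g(A)$ with $\sO(n)$ products, whereas computing its columns one by one takes about $n\deg g$.
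Subsection \ref{sec:cyc} does this for one cyclic component.
Subsection \ref{sec:pert} shows that, after a perturbation of rank $k$, the complement of one cyclic component has a minimal polynomial of degree at most $n/(k+2)$.
The two are combined in \ref{sec:tower}.

\subsection{Projection onto a Cyclic Component}\label{sec:cyc}

Call $(u,v)$ a {\em splitting pair} for $M$ if $f=\minpoly(u^T\bar Mv)$ satisfies $f(M)v=0$ and $u^Tf(M)=0$.
This can be checked deterministically with $O(n)$ multiplications by $M$ and $M^T$.
Such pairs underlie the decomposition of \citet{Ebe00}.
We need the associated projector in closed form, which is a version of the classical Bezoutian formula for the inverse of a Hankel matrix.

\begin{lem}\label{lem:proj}
Let $(u,v)$ be a splitting pair with polynomial $f$, let $\psi$ be the inverse of $\num_f(u^T\bar Mv)$ modulo $f$, and let
\[ \Pi=\Delta_f(M,\psi(M)vu^T,M). \]
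Then $\Pi$ is a projector onto $\Kr(M;v)$ that commutes with $M$.
This subspace has dimension $\deg f$, and $M$ has minimal polynomial $f$ on it.
For every polynomial $g$ and vector $w$,
\begin{align}
g(M)\Pi&=\Delta_f(M,au^T,M),& a&=(g\psi\bmod f)(M)v,\label{eq:gpi}\\
\Pi w&=\theta(M)v,& \theta&=\psi\num_f(u^T\bar Mw)\bmod f.\label{eq:piw}
\end{align}
\end{lem}
\begin{proof}
By (\ref{eq:comm}), $\Pi$ commutes with $M$.
Since $f(M)v=0$, equation (\ref{eq:gpi}) follows from the definition and (\ref{eq:piw}) from (\ref{eq:act}).
By (\ref{eq:piw}) the image of $\Pi$ lies in $\Kr(M;v)$ and $\Pi v=v$.
Commutation then makes $\Pi$ the identity on $\Kr(M;v)$.
Finally, $\minpoly(\bar Mv)$ divides $f$ and annihilates $u^T\bar Mv$, so it equals $f$.
\end{proof}

\subsection{Reduction of the Second Invariant Factor}\label{sec:pert}

The next lemma and corollary are variants of the perturbation theorem of \citet{Vil00}, and are related to the lemma of \citet{Hey68} in control theory.
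We prove them in the form required here.

\begin{lem}\label{lem:step}
Let $M'=M+\gamma\,\nu(\alpha)\nu(\beta)^T$, with $\alpha,\beta,\gamma$ independent and uniform in $\F_Q$.
With probability at least $1-3n^2/Q$, we have $d_j(M')\ge d_{j+1}(M)$ for all $j\ge1$.
\end{lem}
\begin{proof}
Write $a=\nu(\alpha)$, $b=\nu(\beta)$ and $\mu=\minpoly(M)$.
By lemma \ref{lem:test}, except with probability $2n^2/Q$ we have $\minpoly(b^T\bar Ma)=\mu$, and hence $\minpoly(\bar Ma)=\mu$.
For each $a$ with the latter property, fix vectors $w_1,w_2,\ldots$, independently of $b$ and $\gamma$, such that
\[ \dim\Kr(M;a,w_1,\ldots,w_j)=d_{j+1}(M)\quad\text{for all }j. \]
Generators of the cyclic summands of an invariant complement of $\Kr(M;a)$ will do.
If the complement is zero, take $w_1=a$.
Thus $w_1\neq0$, and $b^Tw_1\ne0$ except with probability $n/Q$.

Let $\varphi_0=\num_\mu(b^T\bar Ma)$ and $\varphi_1=\num_\mu(b^T\bar Mw_1)$.
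Then $\varphi_0$ is coprime to $\mu$, and $\varphi_1$ is nonzero with leading coefficient $b^Tw_1$.
By (\ref{eq:diff}), $\mu(M')=\gamma\Delta_\mu(M',ab^T,M)$. So (\ref{eq:act}) gives
\[ (\mu-\gamma\varphi_0)(M')a=0,\qquad \mu(M')w_1=\gamma\varphi_1(M')a. \]
Each of the fewer than $n$ roots of $\varphi_1$ in the algebraic closure is a root of $\mu-\gamma\varphi_0$ for at most one $\gamma$.
Except with probability $n/Q$, therefore, $\gamma\varphi_1$ is invertible modulo $\mu-\gamma\varphi_0$, and so $a\in\Kr(M';w_1)$.

An $M'$-invariant subspace that contains $a$ is also $M$-invariant.
Hence $\Kr(M';w_1,\ldots,w_j)$ contains $\Kr(M;a,w_1,\ldots,w_j)$.
The excluded events have total probability at most $(2n^2+2n)/Q\le3n^2/Q$.
\end{proof}

Given triples $(\alpha_i,\beta_i,\gamma_i)$ for $1\le i\le2n$, put
\begin{equation}\label{eq:Ak}
A_k=A+\sum_{i=1}^k\gamma_i\,\nu(\alpha_i)\nu(\beta_i)^T .
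\end{equation}
Multiplying a vector by $A_k$ or $A_k^T$ takes one product and $\sO(n)$ operations.

\begin{cor}\label{cor:second}
For uniformly random triples, with probability at least $1-6n^3/Q$,
\[ \deg s_2(A_k)\le\deg s_{k+2}(A)\le n/(k+2)\quad\text{for all }0\le k\le2n. \]
\end{cor}
\begin{proof}
Apply lemma \ref{lem:step} to each of the $2n$ steps.
This gives $d_1(A_k)\ge d_2(A_{k-1})\ge\cdots\ge d_{k+1}(A)$.
Also $\Kr(A_k;w_1,w_2)\subseteq\Kr(A;w_1,w_2,\nu(\alpha_1),\ldots,\nu(\alpha_k))$ for all $w_1,w_2$, so $d_2(A_k)\le d_{k+2}(A)$.
Subtract the first inequality from the second.
\end{proof}

\subsection{Expansion along a Tower}\label{sec:tower}

\begin{defn}\label{def:tower}
Let $L=\lfloor\log_2n\rfloor+1$.
A {\em tower} for $A$ consists of triples as in (\ref{eq:Ak}), which define the matrices $M_\ell=A_{2^\ell-2}$, together with the following for each $1\le\ell\le L$:
\begin{enumerate}
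\item a splitting pair for $M_\ell$, with polynomial $f_\ell$ and projector $\Pi_\ell$, where $\deg f_L=n$;
\item a monic $h_\ell$ of degree at most $n/2^\ell$ that divides the minimal polynomial of $M_\ell$ on $\ker\Pi_\ell$.
\end{enumerate}
Its {\em residuals} are $R_\ell=h_\ell(M_\ell)(I-\Pi_\ell)$. The tower is {\em exact} if they all vanish.
\end{defn}

A tower occupies $O(n\log n)$ field elements.
We always have $M_1=A$, $\Pi_L=I$ and $R_L=0$.
If the tower is exact, then $h_1$ is the minimal polynomial of $A$ on $\ker\Pi_1$, so
\begin{equation}\label{eq:lcm}
\minpoly(A)=\lcm(f_1,h_1).
\end{equation}

\begin{lem}\label{lem:build}
There is a procedure that returns either a tower or ``fail'', and returns an exact tower with probability at least $1-10n^3/Q$.
It uses at most $10n$ random elements of $\F_Q$, $O(n\log n)$ products, $\sO(n^2)$ other operations, and $\sO(n)$ memory.
\end{lem}
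\begin{proof}
Draw the $2n$ triples.
For each $\ell$, draw four points and let $u,v,u',v'$ be their images under $\nu$.
Compute $f_\ell=\minpoly(u^T\bar M_\ell v)$, and fail unless $(u,v)$ is a splitting pair.
Using (\ref{eq:piw}), compute $h_\ell=\minpoly(u'^T\bar M_\ell(v'-\Pi_\ell v'))$.
Fail if $\deg h_\ell>n/2^\ell$, or if $\deg f_L<n$.
Whatever is returned is a tower, and each level takes $O(n)$ products.

By lemma \ref{lem:test}, applied with $E=I$ and then with $E=I-\Pi_\ell$, we obtain a splitting pair with $f_\ell=s_1(M_\ell)$ and $h_\ell=s_2(M_\ell)$, except with probability $4n^2/Q$.
In that case $R_\ell=0$.
If also the conclusion of corollary \ref{cor:second} holds, then $\deg h_\ell\le n/2^\ell$.
Since $n/2^L<1$, we then have $s_2(M_L)=1$ and $\deg f_L=n$.
The stated bounds follow from $L\le n$.
\end{proof}

For a tower, exact or not, and a polynomial $g$, define $G_L(g)=g(M_L)\Pi_L$.
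For $\ell<L$, let $\hat g=g\bmod h_\ell$ and define
\begin{equation}\label{eq:G}
G_\ell(g)=(g-\hat g)(M_\ell)\Pi_\ell+\Delta_{\hat g}(M_\ell,M_\ell-M_{\ell+1},M_{\ell+1})+G_{\ell+1}(\hat g).
\end{equation}

\begin{thm}\label{thm:exp}
Let a tower for $A$ and a polynomial $g$ of degree at most $n$ be given.
\begin{enumerate}
\item $G_\ell(g)$ is a sum of at most $2nL$ outer products. It can be streamed deterministically with $O(n\log^2n)$ products, $\sO(n^2)$ other operations, and $\sO(n)$ memory.
\item If $R_\ell=\cdots=R_L=0$, then $G_\ell(g)=g(M_\ell)$. In particular, $G_1(g)=g(A)$ for an exact tower.
\end{enumerate}
\end{thm}
\begin{proof}
Part 1.
By (\ref{eq:gpi}) and lemma \ref{lem:stream}, the first term of (\ref{eq:G}) is a sum of at most $n$ outer products, and so is $G_L(g)$.
The difference $M_\ell-M_{\ell+1}$ is a sum of $2^\ell$ known outer products, and $\Delta_{\hat g}$ is linear in its middle argument.
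Since $\deg\hat g\le n/2^\ell$, the second term is also a sum of at most $2^\ell\cdot n/2^\ell=n$ outer products.
By lemma \ref{lem:stream}, each level takes $O(n\log n)$ products and $\sO(n^2)$ operations.
The terms are streamed in turn, in the same memory.

Part 2.
For $\ell=L$ we have $\Pi_L=I$.
For $\ell<L$, the matrix $(g-\hat g)(M_\ell)(I-\Pi_\ell)$ is a multiple of $R_\ell=0$.
So the first term of (\ref{eq:G}) is $g(M_\ell)-\hat g(M_\ell)$.
The second is $\hat g(M_\ell)-\hat g(M_{\ell+1})$ by (\ref{eq:diff}), and the third is $\hat g(M_{\ell+1})$ by induction.
\end{proof}

\subsection{Examples}

Consider the towers obtained in the favorable event of lemma \ref{lem:build}, and let $C_f$ be the companion matrix of $f$.
If $A=C_f$, then $h_1=1$ and the expansion ends at the first level.
If $A=C_f\oplus C_f$, then $h_1=f$ has degree $n/2$, but it is paired with a perturbation of rank only two, after which $h_2=1$.

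Now let $A$ be the direct sum of $t$ copies of $C_f$, with $\deg f=n/t$.
A remainder of degree less than $n/t$ is passed along while $2^\ell\le t$, and level $\ell$ spends at most $2^\ell n/t$ outer products on the divided difference.
Once $2^\ell>t$, corollary \ref{cor:second} gives $h_\ell=1$ and the expansion ends.
Only $O(\log t)$ projectors are used, although $A$ has $t$ cyclic components.

\section{Error Probability: Upper Bounds}\label{sec:main}

Theorem \ref{thm:exp} cannot be used directly to test a candidate minimal polynomial, because an inexact tower gives an incorrect expansion.
We therefore test the tower itself.
The polynomial $h_\ell$ has degree small enough to be passed to level $\ell+1$ without reduction, and so without assuming that $R_\ell=0$.
For $1\le\ell<L$ let
\[
X_\ell=\Delta_{h_\ell}(M_\ell,M_\ell-M_{\ell+1},M_{\ell+1})+G_{\ell+1}(h_\ell)-h_\ell(M_\ell)\Pi_\ell .
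\]

\begin{lem}\label{lem:X}
A tower is exact if and only if $X_1=\cdots=X_{L-1}=0$.
For any tower and any $N\ge n$ pairs $(\alpha_j,\beta_j)$, all the values $\nu(\alpha_j)^TX_\ell\nu(\beta_j)$ can be computed with $O(n\log^3n)$ products, $\sO(nN)$ other operations, and $\sO(N)$ memory.
\end{lem}
\begin{proof}
If $R_{\ell+1}=\cdots=R_L=0$, then by (\ref{eq:diff}) and theorem \ref{thm:exp} the first two terms of $X_\ell$ sum to $h_\ell(M_\ell)$, so $X_\ell=R_\ell$.
Thus all $X_\ell$ vanish for an exact tower.
For an inexact tower, $X_\ell\ne0$ at the largest $\ell$ with $R_\ell\neq0$.

As in the proof of theorem \ref{thm:exp}, each $X_\ell$ is streamed as $O(n\log n)$ outer products with $O(n\log^2n)$ products.
Keep $N$ accumulators.
When $yz^T$ is produced, find all $\nu(\alpha_j)^Ty$ and $\nu(\beta_j)^Tz$ by two multipoint evaluations, and add their product to the $j$-th accumulator.
\end{proof}

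\begin{thm}\label{thm:main}
Let $\F_q$ be any finite field and let $n\le N\le e$ be integers.
There is a randomized algorithm that, given products by $A$ and $A^T$ for any $A\in\F_q^{n\times n}$, returns $\minpoly(A)$ with error probability at most $q^{-e}$.
It uses $\sO(N)$ memory and, in expectation,
\[ O\!\left(\frac eN\,n\log^4n\right)\text{ products}\quad\text{and}\quad\sO(ne)\text{ other operations in }\F_q. \]
In particular, error probability $q^{-n}$ is attained with $\sO(n)$ memory, $\sO(n)$ expected products and $\sO(n^2)$ expected operations.
\end{thm}
\begin{proof}
Let $\kappa=1+\lceil\log_q(15n^3)\rceil=O(\log n)$ and $Q=q^\kappa$.
Then $Q\ge30n^3$ and $2n/Q\le1/(2q)$.
We work in $\F_Q$, whose defining polynomial depends only on $q$ and $n$ and is taken as given.
The minimal polynomial is unchanged by the extension, and a product over $\F_Q$ is $\kappa$ products over $\F_q$.
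A {\em trial} consists of three steps.
\begin{enumerate}
\item Run the procedure of lemma \ref{lem:build}. Reject if it fails.
\item Draw $e$ independent uniform pairs $(\alpha_j,\beta_j)\in\F_Q^2$, in batches of at most $N$. Apply lemma \ref{lem:X} to each batch, and reject if any value is nonzero.
\item Accept the tower and return $\lcm(f_1,h_1)$.
\end{enumerate}
Trials are repeated until one accepts.
An exact tower is always accepted, so by lemma \ref{lem:build} the expected number of trials is at most 2.
This gives the stated costs.

An inexact tower has some $X_\ell\ne0$, and this matrix is fixed before the pairs are drawn.
By lemma \ref{lem:test} the tower is accepted with probability at most $(2q)^{-e}$.
Summing over the trials, the accepted tower is inexact with probability at most $2(2q)^{-e}\le q^{-e}$.
Otherwise the answer is correct by (\ref{eq:lcm}).
\end{proof}

\subsection{Rank, Many Sequences, and Fixed Test Points}

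\begin{cor}\label{cor:rank}
Theorem \ref{thm:main} holds with the rank in place of the minimal polynomial.
\end{cor}
\begin{proof}
Begin each trial by drawing triples as in (\ref{eq:Ak}), for $k\le n$.
If $A_{k-1}$ is singular, the rank increases by one provided $\gamma_k\ne0$, $\nu(\alpha_k)$ is outside its column space, and $\nu(\beta_k)^T$ is outside its row space.
This fails with probability at most $2n/Q$.
If $A_{k-1}$ is nonsingular, at most one value of $\gamma_k$ makes $A_k$ singular.
So, except with probability $2n^2/Q$, the matrix $A_k$ is nonsingular exactly when $k$ is at least the nullity of $A$.
Find a candidate $k$ for the nullity by binary search.
This takes at most $L$ scalar Wiedemann runs, each wrong with probability at most $2n^2/Q$.

Write $M=A_k=A+UV$, where $U$ has columns $\gamma_i\nu(\alpha_i)$ and $V$ has rows $\nu(\beta_i)^T$.
Build a tower for $M$ and let $f=\lcm(f_1,h_1)$.
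Reject if the construction fails or $f(0)=0$.
Otherwise let $g=(1-f/f(0))/x$ and
\[ X_0=I_k-VG_1(g)U, \]
padded with zeros to order $n$.
It is streamed by mapping each term $yz^T$ of $G_1(g)$ to $(Vy)(U^Tz)^T$ and writing $I_k$ as $k$ outer products.
Test $X_0$ along with $X_1,\ldots,X_{L-1}$, and on acceptance return $n-k$.

If the tower is exact, then $G_1(g)=M^{-1}$.
The matrix $A=M(I-M^{-1}UV)$ has the same nullity as $I_k-VM^{-1}U$.
So in that case $X_0=0$ if and only if the answer is correct.
A wrong answer therefore requires a fixed nonzero matrix to pass all $e$ tests.
A trial rejects with probability at most $(2n^2+2n^3+10n^3)/Q\le1/2$, and the rest of the proof is as before.
\end{proof}

With more memory, a tower yields whole sequences.

\begin{cor}\label{cor:seq}
Let each of $y_1,z_1,\ldots,y_n,z_n$ be a unit vector or a vector $\nu(\alpha)$.
The first $2n$ terms of all the sequences $y_j^T\bar Az_j$ can be computed, with error probability at most $q^{-n}$, using $\sO(n^2)$ memory and, in expectation, $\sO(n)$ products and $\sO(n^2)$ other operations.
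\end{cor}
\begin{proof}
Obtain a tower as in theorem \ref{thm:main}, and suppose it is exact.
Fix a pair $(y,z)$.
We compute $2n$ terms of $y^T\bar M_\ell z$ for $\ell=L,\ldots,1$.
Let $(u,v)$ be the splitting pair at level $\ell$.
By (\ref{eq:piw}), $2n$ terms of $y^T\bar M_\ell\Pi_\ell z$ follow in $\sO(n)$ operations from $n$ terms of $u^T\bar M_\ell z$ and $3n$ terms of $y^T\bar M_\ell v$.
This settles $\ell=L$.

For $\ell<L$, the remaining sequence $y^T\bar M_\ell(I-\Pi_\ell)z$ is annihilated by $h_\ell$.
It can be extended from its first $\deg h_\ell\le n/2^\ell$ terms in $\sO(n)$ operations.
These terms are obtained from level $\ell+1$ and the identity
\[
(xI-M_\ell)^{-1}-(xI-M_{\ell+1})^{-1}=(xI-M_\ell)^{-1}(M_\ell-M_{\ell+1})(xI-M_{\ell+1})^{-1}.
\]
After projection by $y$ and $z$, the right side is a sum of $2^\ell$ products of two series in $1/x$.
Each is needed to at most $n/2^\ell$ terms, so the sum costs $\sO(n)$ operations.

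All the data used at a level are inner products of $y$ or $z$ with $O(n)$ Krylov vectors that do not depend on the pair.
These vectors take $O(n)$ products.
The inner products of one of them with all the $y_j$ and $z_j$ take $\sO(n)$ operations.
\end{proof}

For instance, if $A$ has $\sO(n)$ nonzero entries, the diagonals of $A,A^2,\ldots,A^n$ are found in expected time nearly linear in their total size, whatever the elementary divisors of $A$.

The error in theorem \ref{thm:main} is small enough for a union bound over all sparse matrices, in the manner of \citet{Adl78}, without the usual $n$-fold repetition.

\begin{cor}\label{cor:advice}
Let $\mathcal F\subseteq\F_q^{n\times n}$ have at most $q^s$ members, where $s\ge n$.
Let $e=s+n+10n\kappa=\sO(s)$ and choose $e$ test pairs at random, once.
With probability at least $1-q^{-n}$, the algorithm of theorem \ref{thm:main}, with these pairs used in every trial, never gives a wrong answer on any member of $\mathcal F$.
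In particular, for matrices with $\sO(n)$ nonzero entries, there is a Las Vegas algorithm for the minimal polynomial with $\sO(n^2)$ expected operations and $\sO(n)$ memory, given $\sO(n)$ field elements of advice that do not depend on the matrix.
\end{cor}
\begin{proof}
Lemma \ref{lem:build} can produce at most $q^sQ^{10n}$ towers from members of $\mathcal F$.
Each inexact one passes with probability at most $q^{-e}$, and $q^sQ^{10n}q^{-e}=q^{-n}$.
Exact towers pass for every choice of pairs, so the expected cost is unchanged.
For the last claim take $s=\sO(n)$ and $N=e$.
\end{proof}

\section{Error Probability: a Lower Bound for Algebraic Programs}\label{sec:lower}

Let $\K$ be the algebraic closure of $\F_q$. Topological terms refer to the Zariski topology.

\begin{defn}\label{def:prog}
An {\em algebraic program} with memory $S\ge n$ is a finite rooted tree.
It acts on a state $\sigma\in\K^S$, initially zero, and has free read-only access to random elements $\xi\in\K^\rho$.
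An inner node does one of three things:
\begin{enumerate}
\item it replaces $\sigma$ by the values of $S$ given quotients of polynomials in $(\sigma,\xi)$, the run failing if a denominator vanishes;
\item it branches on whether a given polynomial in $(\sigma,\xi)$ vanishes;
\item it multiplies the vector in the first $n$ cells by $A$ or by $A^T$.
\end{enumerate}
A leaf either reports failure or outputs a monic polynomial, whose degree is attached to the leaf and whose coefficients are read from the state.
Let $T$ be the largest number of products on a path.

The program {\em computes the minimal polynomial} if, for every $A\in\K^{n\times n}$, it outputs $\minpoly(A)$ for a dense set of $\xi$.
Its {\em error exponent} is the minimum over $A$ of the codimension of the set of $\xi$ for which it outputs a wrong polynomial.
The exponent is $\infty$ if this never happens.
\end{defn}

Arithmetic and control are free in this model, and a reported failure is not an error.
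By the estimate of \citet{LW54}, a finite exponent $e$ has the following meaning when $\xi$ is uniform in $\F_Q^\rho$.
For each $A$ the error probability is $O(Q^{-e})$ as $Q$ grows.
For some $A$ it is at least $Q^{-e}/2$ for infinitely many $Q$.

Projection to $b\times b$ blocks has exponent $b$, by the formulas of \citet{HJS16}.
One trial of theorem \ref{thm:main}, run directly over $\K$, is a program with $S=\sO(N)$ and $T=\sO(ne/N)$.
It computes the minimal polynomial, since its success probability over $\F_Q$ tends to 1.
Its exponent is at least $e$, since an inexact tower is accepted only if each of the $e$ pairs lies on a fixed plane curve.
We show that this is essentially the best possible.

For the rest of the section let $n\ge4$, $r=\lceil n/2\rceil$, $m=\lfloor n/2\rfloor$ and $p=\lfloor n/4\rfloor$.
Let $Y\subset\K^{n\times n}$ be the set of matrices of rank exactly $r$.
It is smooth and irreducible of dimension $n^2-m^2$.
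Its tangent space at $B$ consists of the $E$ with $w^TEy=0$ for all $y\in\ker B$ and $w\in\ker B^T$.
We use the theorem on the dimension of fibers.
We also use the fact that, in affine space, every component of an intersection of irreducible locally closed sets has codimension at most the sum of their codimensions \citep[Proposition I.7.1]{Har77}.

\subsection{Dimension Count for a Segment}

Following the general plan of \citet{BC82}, we cut a run into short pieces.
Fix $\xi$.
A {\em segment} is a piece of a path containing at most $p$ products, with prescribed initial and final states.
A matrix is {\em consistent} with the segment if the program, started at its first node in the initial state, follows it and arrives at the final state.
The consistent matrices form a locally closed set $C$.
The next lemma says that if $C$ contains much of $Y$, then $C$ is large in the whole matrix space.

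\begin{lem}\label{lem:segment}
Let $F\subseteq C\cap Y$ be irreducible and locally closed, with $\dim F\ge\dim Y-c$.
Then $F$ lies in an irreducible closed subset of $C$ of dimension at least $n^2-3c$.
\end{lem}
\begin{proof}
For $B\in C$, call the vectors multiplied by $B$ {\em right queries} and those multiplied by $B^T$ {\em left queries}.
Let $U$ and $W$ be their spans, of dimensions $a$ and $b$.
Let $\tau(B)$ be the list of answers.
Then $\tau$ is a morphism on $C$, and each query is determined by the earlier answers.
By induction along the segment, the fiber of $\tau$ through $B$ is the affine space
\begin{equation}\label{eq:fiber}
B+\{E: EU=0,\ E^TW=0\},\quad\text{of dimension }D=(n-a)(n-b).
\end{equation}

Call a query {\em old} if it is in the span of the earlier queries on its side.
Call it {\em null} if it is not old, but its answer is in the span of the earlier answers on its side.
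The numbers of null right and left queries are $\delta_1=\dim(U\cap\ker B)$ and $\delta_2=\dim(W\cap\ker B^T)$.
Put $\delta=\delta_1+\delta_2$.
On a dense open subset $F'$ of $F$, the positions of the old and null queries are constant, and hence so are $a,b,\delta_1,\delta_2$.
We bound the dimension of $\Theta=\tau(F')$ from both sides.

For the upper bound, reveal the answers in order.
The answer to an old query is determined.
Consider a right query that is not old, made when the two spans have dimensions $a'$ and $b'$.
The inner products of its answer with the earlier left queries are known, so the answer lies in a known affine space of dimension $n-b'$.
This is exactly the amount by which the query decreases $(n-a')(n-b')$.
If the query is null, its answer lies in a known space of dimension at most $a'\le(n-b')-(n-p)$.
Left queries are symmetric. Summing,
\begin{equation}\label{eq:up}
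\dim\Theta\le n^2-D-\delta(n-p).
\end{equation}

For the lower bound, the fiber of $\tau|_{F'}$ through $B$ lies both in $Y$ and in (\ref{eq:fiber}).
Its tangent vectors at $B$ are therefore bilinear forms on $\K^n/W\times\K^n/U$ that vanish on the product of the images of $\ker B^T$ and $\ker B$.
These images have dimensions $m-\delta_2$ and $m-\delta_1$.
So the fibers have dimension at most $D-(m-\delta_1)(m-\delta_2)\le D-m^2+m\delta$, and
\begin{equation}\label{eq:down}
\dim\Theta\ge n^2-D-c-m\delta .
\end{equation}

Comparing (\ref{eq:up}) and (\ref{eq:down}) gives $\delta(r-p)\le c$.
Since $r-p\ge m/2$, we have $m\delta\le2c$.
Thus $\tau^{-1}(\Theta)$ has dimension $\dim\Theta+D\ge n^2-3c$.
The linear spaces in (\ref{eq:fiber}) form a vector bundle over $F'$, and $\tau^{-1}(\Theta)$ is its image under $(B,E)\mapsto B+E$.
So $\tau^{-1}(\Theta)$ is irreducible.
It contains $F'$, and hence its closure in $C$ contains $F$.
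\end{proof}

\subsection{The Bound}

\begin{thm}\label{thm:lower}
Let $n\ge4$. If an algebraic program computes the minimal polynomial with memory $S$, $T$ products, and error exponent $e$, then
\[ 6S\left\lceil\frac{T}{\lfloor n/4\rfloor}\right\rceil\ \ge\ \min\left(e,\lfloor n/2\rfloor^2\right). \]
In particular, for $T\ge n$ we have $48\,ST\ge n\min(e,\lfloor n/2\rfloor^2)$.
\end{thm}
\begin{proof}
Let $c=6S\lceil T/p\rceil$ and suppose $c<m^2$. We must show $e\le c$.

The pairs $(A,\xi)\in Y\times\K^\rho$ with correct output form a dense constructible set, which contains a nonempty open set.
The projection $\Omega$ of this open set to $\K^\rho$ is open and nonempty.
Fix $\xi\in\Omega$.
As the tree is finite, there is a nonempty open $Y^\circ\subseteq Y$ whose members all follow one path, receive the correct output, and have $r$ distinct nonzero eigenvalues.
Fix $A\in Y^\circ$.
It is diagonalizable, so $f=\minpoly(A)$ is squarefree.

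Cut the path into at most $\lceil T/p\rceil$ segments.
Prescribe as their initial and final states the states that occur on input $A$.
The members of $Y^\circ$ whose runs have these same states at the two ends of the $j$-th segment are defined in $Y^\circ$ by $2S$ equations.
So they have a component through $A$ of dimension at least $\dim Y-2S$, and it is consistent with the segment.
Lemma \ref{lem:segment} gives an irreducible locally closed set $Z_j\ni A$, of codimension at most $6S$ in $\K^{n\times n}$, that is consistent with the segment.
Let $Z$ be a component of $\bigcap_jZ_j$ through $A$.
Then $\dim Z\ge n^2-c$.
Every member of $Z$ follows the whole path, reaches the same final state as $A$, and receives the output $f$.

Suppose $f(B)=0$ for all $B\in Z$.
Then every $B\in Z$ is diagonalizable, with eigenvalues among the roots of $f$.
The characteristic polynomial takes finitely many values on the irreducible set $Z$, so it is constant.
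Hence every $B\in Z$ is similar to $A$, and $Z\subseteq Y$.
This contradicts $\dim Z>n^2-m^2$.
The output is therefore wrong on a nonempty open subset of $Z$, of dimension at least $n^2-c$.

This holds for every $\xi\in\Omega$.
So the constructible set of pairs $(B,\xi)$ with wrong output has dimension at least $n^2-c+\rho$.
Its fiber over some $B\in\K^{n\times n}$ is nonempty and has dimension at least $\rho-c$.
Thus $e\le c$.
The last statement follows from $p\ge n/7$, which gives $\lceil T/p\rceil\le8T/n$ for $T\ge n$.
\end{proof}

\subsection{Comparison to Previous Methods}

By \citet[Theorems 4 and 5]{HJS16}, a $b\times b$ projection preserves a simple eigenvalue in $\F_q$ with probability $(1-q^{-b})^2$.
To reach error $q^{-n}$ by $k$ independent runs one therefore needs $bk$ of order $n$.
Table \ref{tab} shows the two extremes.
Here $\omega$ is the exponent of matrix multiplication, and the block generator is computed in $\sO(b^{\omega-1}n)$ operations \citep{GJV03}.

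\begin{table}[ht]
\centering
\caption{\label{tab}Cost of the minimal polynomial with error probability $q^{-n}$}
\begin{tabular}{|l||c|c|c|}
\hline
 & products & other operations & memory\\
\hline
Repeated scalar projections & $\sO(n^2)$ & $\sO(n^3)$ & $\sO(n)$\\
One block projection, $b\approx n$ & $\sO(n)$ & $\sO(n^\omega)$ & $\sO(n^2)$\\
Theorem \ref{thm:main} (expected cost) & $\sO(n)$ & $\sO(n^2)$ & $\sO(n)$\\
\hline
\end{tabular}
\end{table}

Read the other way, with $\sO(n)$ products and $\sO(n)$ memory, blocking and repetition give an exponent that is polylogarithmic in $n$.
Theorem \ref{thm:main} gives exponent $n$, and theorem \ref{thm:lower} shows that no algebraic program gives more than $\sO(n)$.
There is no conflict with corollary \ref{cor:advice}, because the lower bound ranges over all matrices and the corollary over a family with short descriptions.

These comparisons are asymptotic.
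Our algorithm carries a factor $\log^4n$, which we have not tried to reduce.
For a fixed target such as $10^{-6}$, a small block size remains the sensible choice.

\section{Conclusion}\label{sec:concl}

We have shown that the error probability of the blackbox minimal polynomial and rank computations can be lowered to $q^{-n}$, for all matrices over all finite fields, at a polylogarithmic increase in memory and expected cost.
For algebraic programs computing the minimal polynomial, with $T\ge n$ and $n\le e\le n^2$, the least value of $ST$ giving error exponent $e$ is $ne$, up to logarithmic factors (theorems \ref{thm:main} and \ref{thm:lower}).

Three questions remain.
Our expansion needs the transposed blackbox, and block projection might be optimal without it.
Only the undetected error is exponentially small here, and the same bound for detected failures would replace expected cost by worst case cost.
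Finally, it would be valuable to prove theorem \ref{thm:lower} for arbitrary algorithms over one fixed finite field.

\end{document}
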